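\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
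\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Quantizing deep neural networks with optimal exponential accuracy in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known error bounds for efficient post-training quantization decay polynomially in the ratio of the width $N$ to the number $m$ of calibration samples. Counting bits leaves room for exponential decay, but for a single layer this is computationally infeasible under standard lattice assumptions. We show that depth removes the obstruction. Consider a network with a smooth activation function such as $\tanh$, SiLU or GELU, with weights and pre-activations of the usual size, and $m\le N^{1-\alpha}$ well-spread samples. We round each weight up or down, in polynomial time, so that the error on the samples decreases doubly exponentially from layer to layer until it reaches $2^{-cN/m}$. This holds at the output and at all but a small fraction of the hidden neurons. If the whole of a uniform $B$-bit alphabet may be used, the depth is at least logarithmic, and there are $N_L\le N/100$ outputs, then we reach the output error $2^{-cBP/(mN_L)}$, where $P$ is the total number of weights. Both exponents are optimal up to the constant $c$.
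\end{abstract}

\maketitle

\section{Introduction}

A \emph{feedforward network} with $L$ layers, activation function $\varphi\colon\R\to\R$, and weight matrices $\W^{(\ell)}\in\R^{N_{\ell-1}\times N_\ell}$ processes a matrix $\X\in\R^{N_0\times m}$, whose columns are $m$ samples, through the recursion
\begin{equation}\label{eq:net}
\X^{(0)}=\X,\qquad \Z^{(\ell)}=\W^{(\ell)\top}\X^{(\ell-1)},\qquad \X^{(\ell)}=\varphi(\Z^{(\ell)}),\qquad \ell=1,\dots,L.
\end{equation}
Here $\varphi$ is applied to each entry. As in \cite{MS}, we omit biases. We take $N_0=\dots=N_{L-1}=N\ge N_L$ and write $P$ for the number of weights. In \emph{post-training quantization} one replaces each $\W^{(\ell)}$ by a matrix $\Q^{(\ell)}$ with entries in an equispaced alphabet of $2^B$ numbers. The aim is that the resulting pre-activations $\wt\Z^{(\ell)}$ stay close to $\Z^{(\ell)}$.

How close can they be? The quantized network has $BP$ bits with which to reproduce $mN_L$ output values, so one cannot expect an error much below $2^{-BP/(mN_L)}$. If the hidden neurons are to be reproduced too, the corresponding figure is $2^{-BN/m}$. The guarantees for efficient algorithms are of a different order, roughly $2^{-B}\sqrt{m/N}$ for one layer, and they deteriorate as layers are added. For one layer there is strong evidence that no efficient algorithm does much better. The subject of this paper is whether the gap persists in deep networks.

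\subsection{Related work}

Lybrand and Saab \cite{LS} and Zhang, Zhou and Saab \cite{ZZS} proved that a greedy quantizer has relative error $\sqrt{m/N}$, up to logarithms, on one layer with random data. Faster rates and an analysis of all layers are both posed as open questions in \cite[Section 7]{LS}. Our starting point is the method of Maly and Saab \cite{MS}. They move a neuron along the kernel of $\X^\top$ until all but $m$ of its weights are extreme points of the alphabet, and then round. For Gaussian data and a generic neuron $\w$, the resulting vector $\mathbf q$ satisfies
\begin{equation}\label{eq:MS}
\frac{\|\X^\top\w-\X^\top\mathbf q\|_2}{\|\X^\top\w\|_2}\lesssim 2^{-B}\sqrt{\frac{m\log N}{N}}.
\end{equation}
For entire networks, Zhang and Saab \cite{SPFQ} obtained the squared relative error $m(\log N)^{L+1}/N$ in the case of ReLU activation and Gaussian weights. The compensation of errors inherited from earlier layers is studied in \cite{Qronos,Guo}, and a kernel walk for the linearized network in \cite{DiscQuant}. Lower bounds for one layer were recently proved by Saab, Zhang and Zhang \cite{SZZ}. For data of rank $m$ and one scale per neuron, the alphabet enters their bound through the factor $2^{-BN/(m-1)}$.

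Quantizing the zero neuron with the alphabet $\{\pm N^{-1/2}\}$ on Gaussian data is the symmetric binary perceptron problem. It has solutions with error $2^{-\Theta(N/m)}$, see \cite{APZ,VV}. However, Vafa and Vaikuntanathan \cite[Theorem 1]{VV} showed that for each $\epsilon>0$, and $N$ a suitable power of $m$, no polynomial-time algorithm reaches the entrywise error $(m/N)^{1/2+\epsilon}$, unless standard worst-case lattice problems can be efficiently approximated within polynomial factors. Related evidence for larger alphabets is given in \cite{BRVV}.

Exponential accuracy with a fixed alphabet is a classical theme in analog-to-digital conversion \cite{Gun}. It is also known that functions can be approximated by one-bit networks \cite{GL}, and that additional depth can substitute for weight precision \cite{OSB,Sol}. In these works the approximating architecture grows with the desired accuracy. Here the architecture is given.

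\subsection{Contribution}

We close the gap, up to a constant in the exponent, for deep networks with smooth activation functions. Fix $\alpha>0$ and let $m\le N^{1-\alpha}$. The data must be well spread, and the weights and pre-activations must have the usual size (Assumption~\ref{ass}). The weights need not be random, and the hidden activations need not be well conditioned. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $p\ge 2$, one can round each weight up or down, in polynomial time, so that the error in layer $\ell\ge2$ is at most
\[
\max\big\{N^{-p^{\ell-1}},\,2^{-cN/m}\big\}.
\]
This covers every output neuron and all but a prescribed small fraction of the hidden neurons (Theorem~\ref{thm:layers}). One hidden layer thus gives every polynomial rate, and $O(\log N)$ layers give an exponential rate.
\item If the whole $B$-bit alphabet may be used, as in \cite{MS}, and if $L\ge6\log_2(BN)$ and $N_L\le N/100$, then the output error can be reduced to $2^{-cBP/(mN_L)}$, again in polynomial time (Theorem~\ref{thm:params}). This includes $B=1$.
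\item No method, efficient or not, improves either exponent by more than a constant factor (Theorem~\ref{thm:lower}).
\end{enumerate}

The idea is to choose the rounding of one layer so that the rounding problem of the next layer becomes easy. We arrange that some small groups of neurons produce prescribed vectors of geometrically decreasing size. The next layer can then be quantized by reading off digits. The main step, Lemma~\ref{lem:cell}, shows that a bounded number of neurons, each adjustable only to accuracy $\eps$, have a signed sum that is adjustable to any fixed power of $\eps$. The pre-processing of \cite{MS}, itself a relative of the Beck--Fiala argument \cite{BF}, starts this recursion.

Some of our tools have precedents elsewhere. Planting geometric scales in a hard instance is the principle behind gadget trapdoors in lattice cryptography \cite{MP}. Repeated cancellation of nearly equal quantities goes back to \cite{KK}, and finite differences of the activation function are standard in approximation theory \cite{Mha}. The potential in the proof of Theorem~\ref{thm:layers} is Spencer's hyperbolic cosine \cite{Spe}, and the lower bound is a volume argument of the usual kind.

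\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ is the largest modulus of an entry of a vector or matrix. The unit coordinate vectors are $\e_k$, and $\1$ is the vector of ones. The rows of $\Z^{(\ell)}$ and $\X^{(\ell)}$ are denoted by $\z_j^{(\ell)},\h_j^{(\ell)}\in\R^m$, so that $\z^{(\ell)}_j=\sum_iW^{(\ell)}_{ij}\h_i^{(\ell-1)}$. A tilde marks the same objects in the quantized network. \emph{Stochastic rounding} sends a number to one of the two adjacent grid points so as to preserve its mean, and leaves grid points fixed.

Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $\varphi$ and on the parameters $\alpha$ and $p$. \emph{All statements assume that $N$ exceeds a constant of this kind.} We use the inequalities of Hoeffding and Chernoff and the standard bound on nets of the sphere \cite{Ver}. Running times are expected values, in the model of Section~\ref{sec:complexity}.

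\section{Quantizing a deep network}

\begin{algorithm}[t]
\caption{\textbf{: Network quantization} (details in the proof of Theorem~\ref{thm:layers})}\label{alg}
\begin{algorithmic}[1]
\Require{weights $\W^{(\ell)}$ with their windows, data $\X$, parameters $p$ and $\eta$}
\State Draw $D$ sets of input features as converters for layer $1$ (Lemma~\ref{lem:first})
\For{$\ell=1,\dots,L-1$}
\State Initialize $\Q^{(\ell)}$ (Lemma~\ref{lem:moves})
\For{each block of $n$ neurons, according to a randomly drawn role}
\State \emph{ordinary:} place its neurons at their original pre-activations
\State \emph{cell:} reproduce the next vector of a fixed multiscale list (Lemma~\ref{lem:cell})
\State \emph{ballast:} counteract the drift of the pre-activations in layer $\ell+1$
\EndFor
\State Group the cells into $D$ converters for layer $\ell+1$
\EndFor
\State Initialize $\Q^{(L)}$ and place the output neurons at their original pre-activations
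\Ensure{$\Q^{(1)},\dots,\Q^{(L)}$}
\end{algorithmic}
\end{algorithm}

The following definition lets us treat rounding and unrestricted quantization together.

\begin{definition}[Windows]
Let $\Ac=-\Ac$ be a finite equispaced alphabet with step $\delta$, and let $2\le K\le|\Ac|$. Put
\[
r=(K-1)\delta/2,\qquad \Dc=\{-r,-r+\delta,\dots,r\}.
\]
We call the elements of $\Dc$ \emph{digits}. Each weight comes with a \emph{window} $M_{ij}^{(\ell)}+\Dc\subset\Ac$ such that $|W_{ij}^{(\ell)}-M_{ij}^{(\ell)}|\le r$. A \emph{quantization} is a choice of $Q^{(\ell)}_{ij}$ in this window for every $i,j,\ell$.
\end{definition}

For $K=2$, a quantization rounds each weight up or down. For $K=|\Ac|$, all matrices $\M^{(\ell)}$ of window centers vanish and the whole alphabet is available. With one bit per weight the two cases coincide.

\begin{assumption}\label{ass}
Let $\alpha\in(0,1)$ and $\kappa=N^{\alpha/20}$.
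\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $m\le N^{1-\alpha}$, that is, $\sqrt m\le\kappa^{-10}\sqrt N$.
\item\label{A2} $\varphi$ is Lipschitz and $C^\infty$, takes both positive and negative values, and its derivatives $\varphi',\varphi'',\dots$ are linearly independent.
\item\label{A3} $\|\X\|_\infty\le\kappa$, and for every unit vector $\bth\in\R^m$ at least $N/\kappa$ entries of $\X\bth$ have modulus at least $1/\kappa$.
\item\label{A4} $\kappa^{-1}N^{-1/2}\le r\le\max\Ac\le\kappa N^{-1/2}$.
\item\label{A5} $\|\Z^{(\ell)}\|_\infty\le\kappa$ for all $\ell\in[L]$, and $\|\M^{(1)\top}\X\|_\infty\le\kappa$.
\end{enumerate}
\end{assumption}

Condition \ref{A2} holds for $\tanh$, SiLU and GELU, and \ref{A3} holds with high probability for Gaussian or Rademacher data (Lemmas~\ref{lem:act} and~\ref{lem:data}). Conditions \ref{A4} and \ref{A5} ask for weights of size at most $N^{-1/2}$ and pre-activations of size at most one, up to the factor $\kappa$, which exceeds every power of $\log N$. The condition on $\M^{(1)}$ is void if $K=|\Ac|$. For other $K$ it holds with high probability if, for instance, $\X$ is Gaussian and independent of the windows and $\max\Ac\le\sqrt{\kappa/N}$.

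\subsection{Quantizing a single layer}

Suppose that the layers before layer $\ell$ have been quantized, and abbreviate $\wt\h_i=\wt\h_i^{(\ell-1)}$. We first isolate what we need from these inputs. The integer $D$ below is a constant that will be fixed in Section~\ref{sec:all}.

\begin{definition}\label{def:ready}
A set $J\subset[N]$ is an \emph{$\eps$-converter} if we have a polynomial-time procedure which, for each $\y\in\R^m$ with $\|\y\|_\infty\le\kappa^3$, returns digits $d_i\in\Dc$ with
\[
\Big\|\sum_{i\in J}d_i\wt\h_i-\y\Big\|_\infty\le\eps .
\]
Layer $\ell$ is \emph{$\eps$-ready} if $\|\wt\h_i\|_\infty\le\kappa^{3/2}$ for all $i$, and we have disjoint $\eps$-converters $J_1,\dots,J_D$ and a matrix $\V\in\R^{N\times N_\ell}$ with
\begin{equation}\label{eq:V}
\|\V^\top\wt\X^{(\ell-1)}\|_\infty\le\kappa^3/8 .
\end{equation}
Here row $i$ of $\V$ must be row $i$ of $\W^{(\ell)}$ or of $\M^{(\ell)}$, and it must be the latter if $i\in J_1\cup\dots\cup J_D$.
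\end{definition}

\begin{lemma}\label{lem:moves}
Let layer $\ell$ be $\eps$-ready, with $\eps\le1$. In polynomial time we can initialize $\Q^{(\ell)}$ within the windows so that $\|\wt\Z^{(\ell)}\|_\infty\le\kappa^3/4$ and the following operation is available.

Let $S\subset[N_\ell]$, let $J_a$ be a converter not yet used on any neuron of $S$, and let $\|\y\|_\infty\le\kappa^3/2$. By changing only the weights from $J_a$ to $S$, within their windows, we can add one and the same vector $\y'$ to $\wt\z_j^{(\ell)}$ for all $j\in S$, where $\|\y'-\y\|_\infty\le\eps$.
\end{lemma}

\begin{proof}
For $i$ outside the converters, obtain $Q_{ij}$ from $V_{ij}$ by independent stochastic rounding within the window. This changes each entry of $\V^\top\wt\X^{(\ell-1)}$ by a sum of at most $N$ independent centered terms, each lying in an interval of length $\delta\kappa^{3/2}\le2\kappa^{5/2}/\sqrt N$. By Hoeffding's inequality, all these changes are at most $\kappa^3/16$ except with probability $2Nme^{-\kappa/512}\le1/2$. Repeat until this is so.

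For $i\in J_a$ set $Q_{ij}=M_{ij}+d_i^0$, where $d^0_i$ are the digits that $J_a$ returns for the vector $\0$. Put $\boldsymbol\omega_a=\sum_{i\in J_a}d_i^0\wt\h_i$, so that $\|\boldsymbol\omega_a\|_\infty\le1$. The pre-activations are now bounded by $\kappa^3/8+\kappa^3/16+D\le\kappa^3/4$. To carry out the operation, obtain digits $d_i$ for $\y+\boldsymbol\omega_a$ from $J_a$, and set $Q_{ij}=M_{ij}+d_i$ for $i\in J_a$ and $j\in S$. This adds $\y'=\sum_{i\in J_a}d_i\wt\h_i-\boldsymbol\omega_a$, which does not depend on $j$.
\end{proof}

We call this operation a \emph{move} on $S$ with \emph{request} $\y$. In particular, one move \emph{places} an untouched neuron within $\eps$ of any target $\bze$ with $\|\bze\|_\infty\le\kappa$. For the first layer, converters come from the pre-processing of \cite{MS}.

\begin{lemma}\label{lem:first}
Put each $i\in[N]$, independently, into at most one of the sets $J_1,\dots,J_D$, choosing each set with probability $4\kappa^{-3}$. With probability at least $1/2$ we have, for all $a\in[D]$ and all unit vectors $\bth$,
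\begin{equation}\label{eq:frame}
|J_a|\le8N\kappa^{-3},\qquad\sum_{i\in J_a}|\langle\h_i^{(0)},\bth\rangle|\ge N\kappa^{-5},
\end{equation}
and layer $1$ is $N^{-\alpha/3}$-ready with these converters, where $\V$ agrees with $\W^{(1)}$ outside them.
\end{lemma}

\begin{proof}
Write $\h_i=\h_i^{(0)}$. Take a net of the unit sphere with mesh $1/(2\kappa^2\sqrt m)$ and at most $N^m$ points. Fix a net point. By \ref{A3} and Chernoff's inequality, $J_a$ contains at least $2N\kappa^{-4}$ indices whose inner product with it has modulus at least $1/\kappa$, except with probability $\exp(-N\kappa^{-4}/2)$. By \ref{A1}, this holds for all net points and all $a$ with probability $1-o(1)$. Since $\|\h_i\|_2\le\kappa\sqrt m$, passing from $\bth$ to the nearest net point changes each inner product by at most $1/(2\kappa)$. This gives the second bound in \eqref{eq:frame}. The first also holds with probability $1-o(1)$, by Chernoff's inequality.

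Each entry of $\V^\top\X$ is a sum of $N$ independent terms bounded by $\kappa^2/\sqrt N$. Its mean is a convex combination of the corresponding entries of $\Z^{(1)}$ and $\M^{(1)\top}\X$. So \ref{A5} and Hoeffding's inequality give \eqref{eq:V} with probability $1-o(1)$.

It remains to see that \eqref{eq:frame} makes $J_a$ a converter. Given $\y$, Lemma~\ref{lem:zonotope} provides $v\in[-r,r]^{J_a}$ with $\|\sum_i v_i\h_i-\y\|_\infty\le r/2$. Apply \cite[Algorithm 1]{MS}: while more than $m$ of the $v_i$ lie in $(-r,r)$, change them along a linear dependence among their vectors $\h_i$ until one reaches $\pm r$. This preserves $\sum_i v_i\h_i$ and leaves at most $m$ entries in $(-r,r)$. Round those to $\pm r$, independently and without bias. By Hoeffding's inequality, with probability at least $1/2$ the total error is at most
\[
r/2+r\kappa\sqrt{2m\log(4m)}\le\kappa^{-9}+\kappa^{-8}\sqrt{2\log(4m)}\le\kappa^{-7}\le N^{-\alpha/3}.
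\]
Repeat the rounding until this holds.
\end{proof}

\subsection{Amplifying the precision}

A move has an error, but all the neurons it acts on receive the same error. If a signed sum of their activations is nearly insensitive to a common shift, then a coarse shift makes a fine adjustment to that sum. We now iterate this observation. It suffices to consider one sample.

A \emph{cell} consists of signs $s_1,\dots,s_n\in\{\pm1\}$ and sets $S_1,\dots,S_D\subset[n]$. Given $\eps>0$, it defines a game on a state $z\in\R^n$. In round $a=1,\dots,D$ we name a number $g$. An adversary picks $g'$ with $|g'-g|\le\eps$, adds it to $z_i$ for all $i\in S_a$, and shows us the result.

\begin{lemma}\label{lem:cell}
Assume \ref{A2}, and let $q\ge2$ and $\nu\ge0$ be integers. There are a cell with $n$ even and $D\ge2$, and constants $C,\eps_0>0$, all depending only on $q,\nu,\varphi$, with the following property. For every $\eps\le\eps_0$, every initial state $z^0$, and every target $(y_0,\dots,y_\nu)\in[-1,1]^{\nu+1}$, we can force a final state with $\|z\|_\infty\le C$ and
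\begin{equation}\label{eq:cell}
\Big|\sum_{i=1}^ns_i\varphi^{(b)}(z_i)-y_b\Big|\le C\eps^{q/2},\qquad b=0,\dots,\nu.
\end{equation}
The strategy names only numbers with $|g|\le\|z^0\|_\infty+C$ and takes at most $C\log(1/\eps)$ operations.
\end{lemma}

\begin{proof}
We call such a cell a $(q,\nu)$-cell and use induction on $q$, for all $\nu$ simultaneously. Within this proof, constants depend on $q,\nu,\varphi$.

Let $q=2$ and put $\Psi=(\varphi,\varphi',\dots,\varphi^{(\nu)})\colon\R\to\R^{\nu+1}$. By \ref{A2}, the values of $\Psi'$ span $\R^{\nu+1}$. Choose $t=(t_0,\dots,t_\nu)$ such that the vectors $\Psi'(t_a)$ form a basis. Then the map
\[
G(\zeta)=\sum_{a=0}^\nu\big(\Psi(\zeta_a)-\Psi(t_a)\big)
\]
vanishes at $t$ and has an invertible derivative there. Hence there is $\rho_0>0$ such that, for $\|y\|_\infty\le\rho_0$, the map $\zeta\mapsto\zeta-G'(t)^{-1}(G(\zeta)-y)$ is a $\frac12$-contraction of a fixed closed ball around $t$. After $O(\log(1/\eps))$ iterations we have $\zeta$ with $\|G(\zeta)-y\|_\infty\le\eps$. Take $\nu+1$ coordinates with sign $+1$ and move them to the points $\zeta_a$. Take $\nu+1$ coordinates with sign $-1$ and move them to the points $t_a$. Each coordinate uses one round, and the target is met up to $O(\eps)$. For a general target use $\lceil1/\rho_0\rceil$ disjoint copies and divide the target equally among them.

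Now assume the claim for $q$. Put $\rho=\sqrt\eps$ and $\lambda=\rho^{q-1}$. We build a $(q+1,\nu)$-cell in three stages.

First, take disjoint $(q,\nu+q)$-cells on index sets $T_0,\dots,T_\nu$. Play $T_a$ with the target whose entry of index $a+1$ is $\lambda$ and whose other entries vanish. With $z$ the resulting state, the functions $F_a(g)=\sum_{i\in T_a}s_i\varphi(z_i+g)$ satisfy
\begin{equation}\label{eq:jet}
F_a^{(b)}(0)=\lambda\,1_{\{b=a+1\}}+O(\rho^q),\qquad0\le b\le\nu+q.
\end{equation}

Second, for small $\eps$ the numbers $y_b-\sum_aF_a^{(b)}(0)$, $0\le b\le\nu$, lie in $[-2,2]$. Play two further $(q,\nu)$-cells, each with half of this vector as its target. Summing over all coordinates used so far, we are left with known residuals
\[
e_b=y_b-\sum_is_i\varphi^{(b)}(z_i)=O(\rho^q),\qquad 0\le b\le\nu.
\]

Third, for $a=0,\dots,\nu$ play one more round on the whole set $T_a$, naming $e_a/\lambda$. The actual shift is $g_a=e_a/\lambda+O(\rho^2)=O(\rho)$. All coordinates lie in a bounded interval, so for $b\le\nu$ Taylor's formula gives
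\[
F_a^{(b)}(g_a)-F_a^{(b)}(0)=\sum_{j=1}^qF_a^{(b+j)}(0)\frac{g_a^j}{j!}+O(\rho^{q+1}).
\]
Note that $\lambda\rho^2=\rho^{q+1}$. By \eqref{eq:jet}, each term with $j\ge2$ is $O(\lambda\rho^2)$, and the term with $j=1$ equals
\[
\lambda g_a1_{\{b=a\}}+O(\rho^{q+1})=e_a1_{\{b=a\}}+O(\rho^{q+1}).
\]
Summing over $a$, the third stage adds $e_b+O(\rho^{q+1})$ to $\sum_is_i\varphi^{(b)}(z_i)$. This is \eqref{eq:cell} for $q+1$. The signs and sets used do not depend on $\eps$, the target, or the adversary, and the remaining assertions are inherited from the smaller cells.
\end{proof}

\subsection{Quantizing all layers}\label{sec:all}

We can now state the first main result. The parameter $\eta$ is the fraction of each layer that is set aside for preparing the next one.

\begin{theorem}\label{thm:layers}
Let Assumption~\ref{ass} hold, let $p\ge2$, and let $1/\kappa\le\eta\le1/2$. For a constant $c_0=c_0(\alpha,p,\varphi)\in(0,1)$ put
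\[
\bar\eps=K^{-c_0\eta N/m},\qquad\eps_1=N^{-\alpha/3},\qquad\eps_\ell=\max\big\{N^{-p^{\ell-1}},\bar\eps\big\}\quad(\ell\ge2).
\]
In expected time polynomial in $N$, $L$ and $\log K$, Algorithm~\ref{alg} computes a quantization and sets $R_0,\dots,R_{L-1}\subset[N]$ of size at most $\eta N$ such that, with $R_L=\emptyset$,
\begin{equation}\label{eq:layers}
\|\wt\z_j^{(\ell)}-\z_j^{(\ell)}\|_\infty\le\eps_\ell\qquad\text{for all }\ell\in[L],\ j\in[N_\ell]\setminus R_\ell.
\end{equation}
Moreover, $|Q^{(\ell)}_{ij}-W^{(\ell)}_{ij}|<\delta$ whenever $i\notin R_{\ell-1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: Constants.} Let $q=\lceil6(p+2)/\alpha\rceil$. Fix a $(q,0)$-cell from Lemma~\ref{lem:cell}, with $n$ coordinates, $D$ rounds and constant $C_1$. This fixes $D$ in Definition~\ref{def:ready}. Choose $\beta>0$ and $\tau_\pm$ with $\varphi(\tau_+)\ge2\beta$ and $\varphi(\tau_-)\le-2\beta$, and put
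\[
C_2=\beta+\max_{|t|\le C_1}|\varphi(t)|,\qquad\gamma=\frac{\beta}{4C_2}\le\frac14,\qquad c_0=\frac{\gamma}{4nD}.
\]
Since $\eta N/m\ge\kappa^{19}$, we have $\bar\eps\le1/N$. We also have
\begin{equation}\label{eq:rec}
C_1N\eps_\ell^{q/2}\le\eps_{\ell+1}/2\qquad(\ell\ge1).
\end{equation}
For $\ell=1$ this follows from $\eps_1^{q/2}\le N^{-p-2}$. For $\ell\ge2$ it follows from $\eps_\ell^{q/2}\le\eps_\ell^{p+2}\le N^{-2}\eps_{\ell+1}$.

Layer $1$ is $\eps_1$-ready by Lemma~\ref{lem:first}. Let $R_0$ be the union of its converters. From \eqref{eq:frame} and Lemma~\ref{lem:list} we obtain a list $\Uc$ of at most $2c_0\eta N$ vectors in $[-1,1]^m$ such that, for each $\y$ with $\|\y\|_\infty\le\kappa^3$, we can compute digits $d_\uu\in\Dc$ with
\begin{equation}\label{eq:list}
\Big\|\sum_{\uu\in\Uc}d_\uu\uu-\y\Big\|_\infty\le\bar\eps/2.
\end{equation}
We show that an $\eps_\ell$-ready layer $\ell<L$ can be quantized so that it satisfies \eqref{eq:layers} and layer $\ell+1$ is $\eps_{\ell+1}$-ready. This suffices, since in layer $L$ we can then initialize and place each neuron $j$ at $\z_j^{(L)}$.

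\emph{Step 2: The construction.} Initialize layer $\ell$ by Lemma~\ref{lem:moves}. From now on $\h_i$ and $\wt\h_i$ denote the outputs of layer $\ell$, with entries $h_{ik}$ and $\wt h_{ik}$. Let $\w_i$ and $\bmu_i$ be the $i$-th \emph{rows} of $\W^{(\ell+1)}$ and $\M^{(\ell+1)}$. We will choose the rows $\vv_i\in\{\w_i,\bmu_i\}$ of the matrix $\V$ for layer $\ell+1$ as we go.

Split the neurons into $\lfloor N/n\rfloor$ blocks of size $n$ and treat the blocks in turn. Put $\pi=1-\gamma\eta-\eta/2$. For each sample $k\in[m]$ keep track of
\[
\UU_k=\sum_{i\text{ in a treated block}}\big(\wt h_{ik}\vv_i-\pi h_{ik}\w_i\big)\in\R^{N_{\ell+1}},\qquad\g_k=\sinh(\kappa^{-2}\UU_k),
\]
where $\sinh$ acts entrywise. These vectors are updated after each block. The next block independently receives one of four roles.
\begin{itemize}
\item With probability $\pi$ it is \emph{ordinary}. Each of its neurons $i$ is placed at $\z_i^{(\ell)}$, and $\vv_i=\w_i$.
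\item With probability $\gamma\eta$ it is a \emph{cell}, and $\vv_i=\bmu_i$. It receives the next target $\uu$ from $D$ consecutive copies of $\Uc$, or $\uu=\0$ if these are exhausted. We play the game of Lemma~\ref{lem:cell} for all $m$ samples in parallel, with target $u_k$ for sample $k$. Round $a$ is one move on $S_a$ with converter $J_a$. The requests are at most $\kappa^3/4+C_1$, so they are admissible. The outcome satisfies $\|\wt\h_i\|_\infty\le C_2$ and
\begin{equation}\label{eq:planted}
\Big\|\sum_{i\in\text{block}}s_i\wt\h_i-\uu\Big\|_\infty\le C_1\eps_\ell^{q/2}.
\end{equation}
\item With probability $\eta/4$ each, it is \emph{$W$-ballast}, with $\vv_i=\w_i$, or \emph{$M$-ballast}, with $\vv_i=\bmu_i$. Each of its neurons $i$ is placed at the vector whose $k$-th entry is $\tau_-$ if $\langle\g_k,\vv_i\rangle\ge0$, and $\tau_+$ otherwise. Since $\Lip(\varphi)\eps_\ell\le\beta$, this gives
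\[
\wt h_{ik}\langle\g_k,\vv_i\rangle\le-\beta|\langle\g_k,\vv_i\rangle|.
\]
\end{itemize}
The fewer than $n$ neurons outside the blocks are treated as ordinary. Let $R_\ell$ consist of the neurons that are not ordinary. Then \eqref{eq:layers} holds for layer $\ell$. All $h_{ik}$ and $\wt h_{ik}$ are $O(\kappa)$, so in particular $\|\wt\h_i\|_\infty\le\kappa^{3/2}$. By Chernoff's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:counts}
|R_\ell|\le\eta N,\qquad\#\{\text{cells}\}\ge\frac{\gamma\eta N}{2n}\ge D|\Uc|,\qquad\#\{M\text{-ballast neurons}\}\ge\frac{\eta N}8 .
\end{equation}

\emph{Step 3: The new converters.} Assume \eqref{eq:counts}, and let $J_a'$ be the union of the cells whose targets came from the $a$-th copy of $\Uc$. Given $\y$, compute the digits in \eqref{eq:list}. Assign the digit $s_id_\uu\in\Dc$ to neuron $i$ of the cell with target $\uu$. By \eqref{eq:planted}, \eqref{eq:rec} and $r\le1$, the error is at most
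\[
\bar\eps/2+NC_1\eps_\ell^{q/2}\le\eps_{\ell+1}.
\]
So $J_1',\dots,J_D'$ are disjoint $\eps_{\ell+1}$-converters, and $\vv_i=\bmu_i$ on them.

\emph{Step 4: The bound \eqref{eq:V}.} Fix $k$ and let $\boldsymbol\Delta$ be the change in $\UU_k$ caused by one block. Condition on all earlier blocks. The term $-\pi h_{ik}\w_i$ occurs for every role, and we combine it with the contribution of the ordinary role, for which $|\wt h_{ik}-h_{ik}|\le\Lip(\varphi)\eps_\ell$. This gives
\begin{equation}\label{eq:drift}
\E\langle\g_k,\boldsymbol\Delta\rangle\le\sum_{i\in\text{block}}\Big[\Big(\Lip(\varphi)\eps_\ell-\frac{\eta\beta}4\Big)|\langle\g_k,\w_i\rangle|+\Big(\gamma\eta C_2-\frac{\eta\beta}4\Big)|\langle\g_k,\bmu_i\rangle|\Big]\le0,
\end{equation}
by the choice of $\gamma$ and because $\eps_\ell\le N^{-\alpha/3}$ while $\eta\ge N^{-\alpha/20}$.

Consider $\Theta_k=\sum_j\cosh(\kappa^{-2}U_{kj})$, which starts at $N_{\ell+1}\le N$. By \ref{A4} we have $\kappa^{-2}\|\boldsymbol\Delta\|_\infty=O(N^{-1/2})$. For $|t|\le1$,
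\[
\cosh(x+t)\le\cosh x+t\sinh x+t^2\cosh x.
\]
Together with \eqref{eq:drift}, this shows that each block multiplies $\E\Theta_k$ by at most $1+O(1/N)$. At the end, therefore, $\E\sum_k\Theta_k=O(Nm)$. By Markov's inequality, with probability at least $3/4$ we have $\max_k\|\UU_k\|_\infty=O(\kappa^2\log N)$.

Column $k$ of $\V^\top\wt\X^{(\ell)}$ equals $\UU_k+\pi\Z^{(\ell+1)}\e_k$, up to a term $O(\kappa^2/\sqrt N)$ from the neurons outside the blocks. With \ref{A5} this proves \eqref{eq:V} for layer $\ell+1$. Thus \eqref{eq:V} and \eqref{eq:counts} hold together with probability at least $1/2$. If one of them fails, we treat layer $\ell$ afresh.

Finally, a row $i\notin R_{\ell-1}$ of $\W^{(\ell)}$ is only subjected to the stochastic rounding in Lemma~\ref{lem:moves}, which gives the last assertion.
\end{proof}

For $K=2$ the theorem only decides, for each weight, whether it is rounded up or down. It adds no neurons and no scale factors. For $L=2$ it yields the output error $N^{-p}$ for every fixed $p$, whereas for $L=1$ the exponent $1/2$ in \eqref{eq:MS} cannot be improved efficiently under the assumptions of \cite{VV}. Since $\varphi$ is Lipschitz, all our upper bounds pass from pre-activations to activations.

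\begin{remark}
Exponential accuracy is claimed only on the calibration data. For $K=2$ we have $\|\Q^{(\ell)}-\W^{(\ell)}\|_\infty\le\delta$. So any estimate on new inputs that uses only the entrywise distortion of nearest rounding remains valid, with $\delta$ in place of $\delta/2$. The proof also allows the targets in the last layer to be replaced by arbitrary vectors bounded by $\kappa$. The choice of rounding directions can therefore imitate any bounded labels, and a small calibration error should not on its own be read as evidence of generalization.
\end{remark}

\subsection{Using all parameters}

The exponent in Theorem~\ref{thm:layers} saturates at the number of bits that one neuron has per sample. If the whole alphabet is available, the bits of different neurons and different layers can be pooled at the output.

\begin{theorem}\label{thm:params}
In the setting of Theorem~\ref{thm:layers}, let $K=|\Ac|$, $N_L\le\eta N/50$, and $L\ge6\log_2(N\log_2K)$. In expected time polynomial in $N$, $L$ and $\log K$, one can compute a quantization that satisfies \eqref{eq:layers}, with $|R_\ell|\le\eta N$, and
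\begin{equation}\label{eq:params}
\|\wt\Z^{(L)}-\Z^{(L)}\|_\infty\le K^{-c_0\eta^2P/(800\,mN_L)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Twins.} All $\bmu_i$ now vanish. Hence the activations of the $M$-ballast neurons enter neither $\UU_k$ nor \eqref{eq:V}, and we may use these neurons differently. After initializing a hidden layer, give all its $M$-ballast neurons the same incoming weights, namely the initialized weights of one of them, and make no move on them. They share a pre-activation $\mathbf o$ with $\|\mathbf o\|_\infty\le\kappa^3/4$. Group them into pairs, called \emph{twins}. This is possible because $n$ is even. When initializing the next layer, give the two members of a twin the outgoing weights $r$ and $-r$ to every neuron, instead of using stochastic rounding.

The two members of a twin will always have identical incoming weights. Their contributions therefore cancel exactly, and Lemma~\ref{lem:moves} needs no bound on their activations. So the proof of Theorem~\ref{thm:layers} goes through. We run it until layer $L$ has been initialized. Moves on twins can now be made without affecting any other neuron. By \eqref{eq:counts}, every hidden layer has at least $3H$ twins, where $H=\lceil\eta N/50\rceil$. In the layers
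\[
\ell\ge\ell_0:=1+\lceil\log_2(N\log_2K)\rceil,
\]
the moves of Lemma~\ref{lem:moves} have accuracy $\eps_\ell=\bar\eps$. We call them \emph{basic} moves.

\emph{Step 2: Three moves give a channel.} As $\varphi$ is not affine, there are $\xi_0\in\R$ and $\tau,\sigma>0$ such that $|\varphi'|$ and $|\varphi''|$ lie in $[\sigma,1/\sigma]$ on $[\xi_0-2\tau,\xi_0+2\tau]$. A \emph{channel of accuracy $\epsilon$} consists of three twins of one layer, with activations $\mathbf a_1,\mathbf a_2,\mathbf a_3\in\R^m$, and a procedure that may be called once. Given $\y$ with $\|\y-\varphi(\xi_0)\1\|_\infty\le\sigma\tau/2$, the procedure achieves
\[
\|\mathbf a_1+\mathbf a_2-\mathbf a_3-\y\|_\infty\le\epsilon.
\]

We claim that three moves of accuracies $\epsilon_1,\epsilon_1,\epsilon_2\le\bar\eps$ give a channel of accuracy $C_3\epsilon_1\epsilon_2$, for a constant $C_3\ge1$. The first two use converter $J_1$, on different twins, and the third uses $J_2$. All requests will be bounded by $\kappa^3/3$. We describe the procedure for one sample.

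Put $\Lambda=1+2/(\sigma^2\tau)$. The first move acts on the second twin, with request $\Lambda\epsilon_1$, and shifts it by some $\lambda\in[(\Lambda-1)\epsilon_1,(\Lambda+1)\epsilon_1]$. For $|\xi-\xi_0|\le3\tau/2$, the function $G(\xi)=\varphi(\xi+\lambda)-\varphi(\xi)$ satisfies
\[
|G(\xi)|\le\lambda/\sigma,\qquad\sigma\lambda\le|G'(\xi)|\le\lambda/\sigma .
\]
Since $|y-G(\xi_0)-\varphi(\xi_0)|\le\sigma\tau$, the equation $\varphi(\omega^*)=y-G(\xi_0)$ has a solution within $\tau$ of $\xi_0$. Find it to accuracy $\epsilon_1$ by bisection, and use the second move to place the first twin at some $\omega$ with $|\omega-\omega^*|\le2\epsilon_1$. Then
\[
|y-\varphi(\omega)-G(\xi_0)|\le2\epsilon_1/\sigma\le\sigma\lambda\tau.
\]
Hence $G(\xi^*)=y-\varphi(\omega)$ has a solution within $\tau$ of $\xi_0$. Find it to accuracy $\epsilon_2$, and apply the third move to the second and third twins together. Their pre-activations become $\xi+\lambda$ and $\xi$, with $|\xi-\xi^*|\le2\epsilon_2$. The error is
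\[
|\varphi(\omega)+G(\xi)-y|\le2\epsilon_2\lambda/\sigma\le C_3\epsilon_1\epsilon_2,
\]
as claimed. The first move does not depend on $\y$. It can be made in advance, as a single move shared by all channels of the layer.

\emph{Step 3: A channel gives a move.} Let $\ell>\ell_0$. A channel of accuracy $\epsilon$ in layer $\ell-1$ gives one move of accuracy $\epsilon$ in layer $\ell$, on any set $S$ and for any request $\y$ with $\|\y\|_\infty\le\kappa^3/3$. To see this, make a basic move on $S$ with request $\y-2r\varphi(\xi_0)\1$, and let $\mathbf f$ be the actual shift minus this request. Call the channel with $\varphi(\xi_0)\1-\mathbf f/(2r)$. This is allowed, since $\bar\eps/(2r)\le\kappa/\sqrt N$. Now change the weights from its three twins to each neuron of $S$ into $(r,r)$, $(r,r)$ and $(-r,-r)$. This adds $2r(\mathbf a_1+\mathbf a_2-\mathbf a_3)$. The total shift is the same throughout $S$ and is within $2r\epsilon\le\epsilon$ of $\y$.

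\emph{Step 4: Assembling the channels.} Put $\vartheta=C_3\bar\eps\le\bar\eps^{1/2}$. Say that a move or channel has \emph{order} $k$ if its accuracy is $\vartheta^k/C_3$. Basic moves have order $1$. By Step 2, moves of orders $k_1,k_1,k_2$ give a channel of order $k_1+k_2$.

Let $H_t=2^t(N_L+1)-1$, so that $H_0=N_L$ and $H_t=2H_{t-1}+1$. Let $t_*\ge0$ be the largest $t$ with $H_t\le H$. Then $H/(4N_L)\le2^{t_*}\le N$.

In each of the layers $\ell_0,\dots,L-1-t_*$ form $H_{t_*}$ channels. Their first two moves are basic. Their third move is basic in layer $\ell_0$. In later layers it comes from a channel of the preceding layer, a different one for each new channel. The order starts at $2$ and grows by one per layer, so it reaches $L+1-t_*-\ell_0\ge L/2$.

In each of the remaining $t_*$ hidden layers, use the $H_t$ channels of the preceding layer to form $H_{t-1}$ new ones. One old channel supplies the shared first move, and each new channel takes two more for its other moves. This doubles the order. Layer $L-1$ then has $N_L$ channels of order at least
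\[
2^{t_*}L/2\ge\frac{\eta NL}{400N_L}.
\]

Make the shared first moves in increasing order of the layers. Then use one channel of layer $L-1$ to place each output neuron $j$ at $\z_j^{(L)}$. Every channel is called exactly once. A call changes only twins whose outgoing weights still cancel, so it disturbs nothing that was set earlier. The output error is at most $\bar\eps$, and also at most $\bar\eps^{\,\eta NL/(800N_L)}$. Since $P\le LN^2$, this proves \eqref{eq:layers} and \eqref{eq:params}.
\end{proof}

\subsection{Optimality}

The next result holds for every admissible data matrix and puts no restriction on running time.

\begin{theorem}\label{thm:lower}
Assume \ref{A1}--\ref{A4} with $K=|\Ac|$, and let $T$ be a positive integer not exceeding the number $P/N$ of neurons. There is a network with weights in $[-r,r]$ that satisfies \ref{A5} and for which every quantization has fewer than $T$ neurons with
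\[
\|\wt\z_j^{(\ell)}-\z_j^{(\ell)}\|_\infty\le N^{-1}K^{-2P/(mT)}.
\]
\end{theorem}

\begin{proof}
Let $\beta$ and $\tau_\pm$ be as in the proof of Theorem~\ref{thm:layers}. Choose $\Z^*\in\R^{N\times m}$, with entries between $\tau_-$ and $\tau_+$, such that $\varphi(\Z^*)=\beta\X/\kappa$. For $\ell\in[L]$, let $\Z^{(\ell)}$ consist of the first $N_\ell$ rows of $\Z^*$, with independent noise uniform on $[-1/N,1/N]$ added to each entry. Put $\X^{(\ell)}=\varphi(\Z^{(\ell)})$. For a unit vector $\bth$, \ref{A3} gives $\|\X\bth\|_1\ge N\kappa^{-2}$, and hence
\[
\|\X^{(\ell)}\bth\|_1\ge\beta N\kappa^{-3}-\Lip(\varphi)\sqrt m\ge N\kappa^{-5},\qquad1\le\ell<L.
\]
By Lemma~\ref{lem:zonotope}, every realization of the matrices $\Z^{(\ell)}$ arises from \eqref{eq:net} with weights in $[-r,r]$. It clearly satisfies \ref{A5}.

Fix a network with weights in $\Ac$ and a set of $T$ neurons. The probability that all of them meet the stated bound is at most $(K^{-2P/(mT)})^{mT}=K^{-2P}$. There are $K^P$ such networks and at most $2^{P/N}<K^P$ sets of neurons. So some realization avoids all these events.
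\end{proof}

Let $K=2^B=|\Ac|$, $L\ge6\log_2(BN)$ and $N_L\le N/100$. Let $\mathcal E$ be the smallest achievable value of $\|\wt\Z^{(L)}-\Z^{(L)}\|_\infty$, in the worst case over networks satisfying Assumption~\ref{ass}. Theorem~\ref{thm:params} with $\eta=1/2$ and Theorem~\ref{thm:lower} with $T=N_L$ give
\[
2^{-3BP/(mN_L)}\le\mathcal E\le2^{-cBP/(mN_L)},
\]
where we used $P/(mN_L)\ge N^\alpha\ge\log_2N$. The upper bound is attained in polynomial time.

At the same depth, Theorem~\ref{thm:layers} reproduces at least $LN/4$ neurons to accuracy $K^{-c_0\eta N/m}$. Theorem~\ref{thm:lower} with $T=\lceil LN/4\rceil$ shows that, in general, this cannot be done to accuracy $K^{-9N/m}$. For fixed $\eta$, that exponent is therefore optimal up to a constant as well.

\begin{remark}
Some condition like \ref{A2} is necessary, because both upper bounds fail for ReLU. Let $\X$ have entries $\pm1$ and let $\Ac=\{\pm N^{-1/2}\}$. Then $\wt\Z^{(L)}$ has entries in $N^{-L/2}\mathbb Z$. A network with a single path of nonzero weights can produce the value $N^{-L/2}/2$, so no quantization of it has smaller error than that. We do not know whether \ref{A1} can be relaxed to $m\le cN$, or whether the exponential rates can be reached efficiently at bounded depth.
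\end{remark}

\subsection{Computational complexity}\label{sec:complexity}

As in \cite{MS}, we count operations on real numbers. We also charge unit cost for random sampling and for evaluating elementary functions, $\varphi$, and finitely many derivatives of $\varphi$. Only the weights are quantized, and activations are computed exactly.

A call to a converter of the first layer consists of one constrained least squares problem (Lemma~\ref{lem:zonotope}), at most $N$ kernel computations, and on average at most two roundings. A call in a later layer consists of one such least squares problem and at most $N$ choices of a digit, each costing $O(\log K)$ comparisons. Each attempt at a layer makes $O(N)$ calls, and the expected number of attempts is at most two. The iterations in Lemma~\ref{lem:cell} take $O(N\log K)$ steps each. In Theorem~\ref{thm:params} there are at most $LN$ channels, and each bisection takes $O(LN^2\log K)$ steps.

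Once the sets in Lemma~\ref{lem:first} have been drawn successfully, the expected cost is thus a polynomial in $N$, $L$ and $\log K$ whose degree is an absolute constant. We do not test \eqref{eq:frame} directly. Instead we check the asserted error bounds by a forward pass, along with the sizes of the sets $R_\ell$. We restart if a check fails or if a run exceeds twice the bound on its expected cost. Each run succeeds with probability at least $1/4$. The output is therefore always correct, and the expected running time is polynomial. The results are asymptotic: the constants, and in particular the required width, are large and have not been optimized.

\appendix
\section{Technical addendum}

The first two lemmas supply the representations used by the converters. Both assume \ref{A1} and \ref{A4}.

\begin{lemma}\label{lem:zonotope}
Let $J\subset[N]$ and let $\h_i\in\R^m$ satisfy $\sum_{i\in J}|\langle\h_i,\bth\rangle|\ge N\kappa^{-5}$ for all unit vectors $\bth$. Then every $\y$ with $\|\y\|_\infty\le\kappa^4$ equals $\sum_{i\in J}v_i\h_i$ for some $v\in[-r,r]^J$. If also $\|\h_i\|_\infty\le\kappa$, then a vector $v\in[-r,r]^J$ with $\|\sum_i v_i\h_i-\y\|_2\le r/2$ can be computed in time polynomial in $N$.
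\end{lemma}

\begin{proof}
The convex body $\{\sum_i v_i\h_i:|v_i|\le r\}$ has support function
\[
r\sum_{i\in J}|\langle\h_i,\bth\rangle|\ge\kappa^{-6}\sqrt N\ge\kappa^4\sqrt m
\]
on the unit sphere. It therefore contains the cube $[-\kappa^4,\kappa^4]^m$. For the second claim, minimize $\|\sum_i v_i\h_i-\y\|_2^2$ over $[-r,r]^J$ by projected gradient descent, starting at zero. The minimum is zero, the gradient is $2\kappa^2Nm$-Lipschitz, and a minimizer has squared norm at most $r^2N$. After $t$ steps the value is $O(\kappa^2N^2mr^2/t)$ by \cite[Theorem 3.7]{Bub}. So $O(N^3)$ steps suffice.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\|\X\|_\infty\le\kappa$, let $J_1$ satisfy \eqref{eq:frame}, and let $c_0,\eta,\bar\eps$ be as in Theorem~\ref{thm:layers}. Put $T_1=\lceil\log_2(4N)\rceil$ and $T_2=\lceil c_0\eta N/m\rceil$. Let $\Uc$ be the list of the vectors
\[
K^{-t}\h_i^{(0)}/\kappa\quad(i\in J_1,\ 0\le t<T_1),\qquad K^{-t}\e_k\quad(k\in[m],\ 0\le t<T_2).
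\]
Then $|\Uc|\le2c_0\eta N$, and for $\|\y\|_\infty\le\kappa^3$ digits satisfying \eqref{eq:list} can be computed in polynomial time.
\end{lemma}

\begin{proof}
Since $\eta\ge1/\kappa$, we have $|\Uc|\le8N\kappa^{-3}T_1+c_0\eta N+m\le2c_0\eta N$.

Every number of modulus at most $K\delta/2$ is within $\delta/2$ of a digit, and $r\le K\delta/2\le2r$. Starting from $|v|\le r$, repeatedly subtract the nearest digit and multiply the remainder by $K$. This produces digits with
\[
\Big|v-\sum_{t=0}^{T-1}d_tK^{-t}\Big|\le2rK^{-T}.
\]
Apply Lemma~\ref{lem:zonotope} to $\kappa\y$ and expand each $v_i$ to $T_1$ digits. The first part of the list then represents $\y$ up to a residual whose entries are bounded by $r/(2\kappa)+2rNK^{-T_1}\le r$. Expand each entry of this residual to $T_2$ digits. The remaining error is at most $2rK^{-T_2}\le\bar\eps/2$.
\end{proof}

The last two lemmas verify \ref{A2} and \ref{A3} in the standard examples.

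\begin{lemma}\label{lem:act}
Let $\varphi$ be smooth and not affine, with $\varphi''(t)\to0$ as $|t|\to\infty$. Then $\varphi',\varphi'',\dots$ are linearly independent. In particular, $\tanh$, SiLU and GELU satisfy \ref{A2}.
\end{lemma}

\begin{proof}
Differentiating a nontrivial linear relation shows that $\varphi''$ solves a homogeneous linear differential equation with constant coefficients. So $\varphi''(t)=\sum_jp_j(t)e^{\lambda_jt}$, with distinct $\lambda_j\in\mathbb C$ and nonzero polynomials $p_j$. Decay at $+\infty$ forces $\operatorname{Re}\lambda_j<0$ for all $j$, and decay at $-\infty$ forces $\operatorname{Re}\lambda_j>0$. Hence $\varphi''=0$, a contradiction. The three functions named are smooth and Lipschitz, take both signs, and have second derivatives that vanish at infinity.
\end{proof}

\begin{lemma}\label{lem:data}
Assume \ref{A1}. If $\X$ has independent standard Gaussian or Rademacher entries, then \ref{A3} holds with probability at least $1-1/N$.
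\end{lemma}

\begin{proof}
We have $\|\X\|_\infty\le\kappa$ except with probability $2Nme^{-\kappa^2/2}$. For a fixed unit vector $\bth$, the entries of $\X\bth$ are independent, with variance $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, each has modulus at least $1/2$ with probability at least $3/16$. So at least $N/8$ of them do, except with probability $e^{-N/128}$. Take a union bound over a net with mesh $1/(4\kappa\sqrt m)$ and at most $N^m$ points. On the resulting event, for every unit vector $\bth$ at least $N/8$ entries of $\X\bth$ have modulus at least $1/4$.
\end{proof}

\end{document}
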